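\documentclass[aps,prb,amsmath,amssymb,a4paper]{revtex4}
\newcommand{\Tr}{\mathop{\rm Tr}}
\begin{document}

\begin{center}
{\Large\bf Toda lattice equations for the random matrix model\\[1mm]
with logarithmic confinement from partial fractions}

\vspace{4mm}
Claude. Autonomous unpublished manuscript

\vspace{6mm}
{\bf Abstract}
\end{center}
We give a short proof of Sedrakyan's Toda lattice equations for the replica partition function of the random matrix model with logarithmic confinement. A partial fraction expansion, averaged over the eigenvalues, gives one bilinear identity in a spectral parameter. At the replica energy this identity gives the graded equation in flavor space, and at infinity it gives the equation in color space. Neither determinant identities nor orthogonal polynomials are used. The graded equation is proved for the residue sum with any finite number $M$ of pairs of poles and any complex replica index. The color equation is proved for imaginary time in the range of absolute convergence, including $M=\infty$. For matrix size $N\le M<\infty$ we also reduce the associated Itzykson--Zuber integral over a Stiefel supermanifold to the classical one over $U(N)$.

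\section{Introduction}

Replica partition functions of unitary ensembles obey Toda lattice equations (TLE). Kanzieper \cite{Kan} and Splittorff and Verbaarschot \cite{SV1} used this fact to obtain nonperturbative results from replicas. A graded TLE, which involves fermionic and bosonic flavors together, was found in \cite{SV2}.

We consider the ensemble of Muttalib, Chen, Ismail and Nicopoulos \cite{Mut}, which was introduced as a model of disordered conductors. Its weight $w_\infty=e^{-V}$, with $V(x)\propto\ln^2|x|$ at large $|x|$, is the limit $M\to\infty$ of
\begin{equation}\label{weight}
w_M(x)=C_M\prod_{k=1}^M\frac1{\mu_k^2+x^2},\qquad
\mu_k=\cosh\frac{k\beta}2,\qquad C_M=\prod_{k=1}^M\frac{e^{k\beta}}4,\qquad \beta>0 .
\end{equation}
Sedrakyan \cite{Sed} expressed the replica partition function of this model as a sum of residues and as an Itzykson--Zuber (IZ) integral over a Stiefel supermanifold. His main result is that it satisfies two TLE. One is the ordinary equation in the matrix size $N$ (color space). The other is a graded equation that also shifts the number $n$ of replicas (flavor space). To derive the latter he writes the residue sum as a determinant of order $n+2M$, takes a confluent limit, and combines two Sylvester identities.

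We prove both equations from one identity, Eq.~(\ref{key}), which follows from partial fractions and the symmetry of the integrand. The derivative term of the graded equation vanishes by homogeneity, an argument that \cite{SV2,Sed} apply only to a Vandermonde prefactor. What remains is the discrete-time Toda equation \cite{HTI}.

The bilinear relations themselves are known for general weights, and our contribution is the proof. The standard derivation passes to a Hankel determinant and applies the Sylvester (Desnanot--Jacobi) identity; see \cite{Mor} for the continuous-time setting and \cite{HW} for the discrete one. Other approaches use orthogonal polynomials \cite{OK}, free fermions \cite{Zab} or exterior algebra \cite{Sin}. In the language of orthogonal polynomials, Eq.~(\ref{key}) says that the Riemann--Hilbert matrix of \cite{FIK} has determinant one. For discrete measures it expresses a cancellation of residues of the kind familiar from soliton theory \cite{DJKM}.

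The closest earlier calculation is due to Fyodorov and Strahov (Sec.~3 of \cite{FS}; see also \cite{BDS}). They average the partial fraction expansion of an inverse characteristic polynomial, and then use Heine's formula and orthogonality. We borrow their first step, but put the averaged characteristic polynomial of a second ensemble in the numerator. Two such expansions contain the same integral, which therefore never has to be evaluated.

Section II defines the partition function and gives its residue and flavor representations. Section III states and proves the two TLE. The Appendix evaluates the IZ integral, which is not needed for the TLE.

\section{The replica partition function}

Let $\Delta(x)=\prod_{j<l}(x_l-x_j)$. For a complex measure $\nu$ define the unnormalized average
\begin{equation}\label{avg}
\langle f\rangle_N^{\nu}=\frac1{N!}\int f(x_1,\dots,x_N)\,\Delta(x)^2\prod_{j=1}^N d\nu(x_j),
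\qquad \langle1\rangle_0^\nu=1 .
\end{equation}
We normalize the flat measure on Hermitian matrices $H=U\,{\rm diag}(x)\,U^\dagger$ by $dH=\Delta(x)^2\,dx\,dU/N!$, where $dU$ is the Haar probability measure. The replica partition function is
\begin{equation}\label{Z}
Z_{n,N}(\epsilon)=\int dH\,{\det}^n(\epsilon-H)\,\det w_M(H)
=\Big\langle\prod_{j=1}^N(\epsilon-x_j)^n\Big\rangle_N^{w_Mdx}.
\end{equation}
For complex $n$ we use the last expression with principal powers, and we take $\epsilon\notin\mathbb R$ unless ${\rm Re}\,n>-1$. Since $\Delta^2$ has degree $2N-2$ in each variable, the condition for absolute convergence is
\begin{equation}\label{conv}
{\rm Re}\,n<2(M-N)+1 .
\end{equation}
As $4e^{-k\beta}(\mu_k^2+x^2)\ge1$, the weights $w_M$ decrease to $w_\infty$. Hence there is no restriction at $M=\infty$, and the limit $M\to\infty$ may be taken under the integral.

Now let $M$ be finite and let $\mu_1,\dots,\mu_{2M}$ be any distinct complex numbers. Throughout, $S$ runs over the $N$-element subsets of $\{1,\dots,M\}$ and $\mu_S=(\mu_k)_{k\in S}$. Put
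\begin{equation}\label{F}
F_{n,N}(e)=\sum_S\frac1{D_S}\prod_{k\in S}(e-\mu_k)^n,\qquad
D_S=\prod_{k\in S}\ \prod_{l\le2M,\ l\notin S}(\mu_k-\mu_l).
\end{equation}
Thus $F_{n,0}=1$ and $F_{n,M+1}=0$. For noninteger $n$ we fix a local branch of each $\ln(e-\mu_k)$.

Let $\nu_0$ have mass $r_k=\prod_{l\le2M,\,l\ne k}(\mu_k-\mu_l)^{-1}$ at the point $i\mu_k$, for $k=1,\dots,M$. In (\ref{avg}) the factor $\Delta^2$ removes repeated points, and each set $S$ occurs $N!$ times. Moreover $\Delta(i\mu_S)^2=\prod_{k,l\in S,\,k\ne l}(\mu_k-\mu_l)$ cancels those factors of $\prod_{k\in S}r_k$ that have $l\in S$. For symmetric $f$ we therefore have
\begin{equation}\label{disc}
\langle f\rangle_N^{\nu_0}=\sum_S\frac{f(i\mu_S)}{D_S}.
\end{equation}

The model corresponds to the values (\ref{weight}) with $\mu_{M+k}=-\mu_k$. Then $w_M(x)=C_M/\prod_{l\le 2M}(x-i\mu_l)$, and $2\pi i$ times its residue at $i\mu_k$ is $\gamma r_k$, where $\gamma=(-1)^{M-1}2\pi C_M$. Suppose that $f$ is symmetric, holomorphic for ${\rm Im}\,x_j\ge0$, and bounded there by a multiple of $\prod_j(1+|x_j|)^a$ with $a<2(M-N)+1$. We may close the contours in the upper half plane one at a time. This replaces $w_M\,dx$ by $\gamma\nu_0$, so
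\begin{equation}\label{res}
\langle f\rangle_N^{w_Mdx}=\gamma^N\sum_S\frac{f(i\mu_S)}{D_S}.
\end{equation}
In particular, if (\ref{conv}) holds and either $n$ is a nonnegative integer or ${\rm Im}\,\epsilon<0$, then
\begin{equation}\label{ZF}
Z_{n,N}(\epsilon)=\gamma^N\,i^{nN}F_{n,N}(e),\qquad e=-i\epsilon,
\end{equation}
with branches chosen so that $(\epsilon-i\mu_k)^n=i^n(e-\mu_k)^n$.

Up to normalization, this is the residue formula of \cite{Sed}. The range $n<2M-N$ quoted there exceeds the range of absolute convergence when $N>1$. The sum $F_{n,N}$, however, exists for all $n$, and we prove the graded TLE for it without any bound on $n$.

\subsection{Color--flavor transformation}

Let $n\ge0$ be an integer, let $1\le N\le M<\infty$, and let the $\mu_k$ take the values of the model. Consider matrices $\Phi$ with $N$ columns, $n$ Grassmann rows and $2M$ complex rows. Put
\[
g={\rm diag}(1_n,1_M,-1_M),\quad
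\Lambda={\rm diag}(e_1,\dots,e_n,\mu_1,\dots,\mu_{2M}),\quad
\Omega={\rm diag}(\omega_1^2,\dots,\omega_N^2)>0 .
\]
The IZ integral of \cite{Sed} runs over the Stiefel supermanifold $\Phi^\dagger g\Phi=1_N$:
\begin{equation}\label{Idef}
{\cal I}(\Omega)=\int d\Phi\;\delta(\Phi^\dagger g\Phi-1_N)\,e^{-\Tr\Omega\,\Phi^\dagger g\Lambda\Phi}.
\end{equation}
In the Appendix we fix the normalization of the measure and show that
\begin{equation}\label{IZ}
(\det\Omega)^{2M-n-N}\,{\cal I}(\Omega)=(-1)^{N(M-1)}\sum_S\frac{K_S(\Omega)}{D_S}
\prod_{\alpha=1}^n\prod_{k\in S}(e_\alpha-\mu_k),
\end{equation}
where
\begin{equation}\label{HC}
K_S(\Omega)=\int_{U(N)}dU\,e^{-\Tr\Omega\,U{\rm diag}(\mu_S)U^\dagger}
=\Big(\prod_{j=1}^{N-1}j!\Big)
\frac{\det\big[e^{-\omega_j^2\mu_k}\big]_{j\le N,\,k\in S}}{\Delta(-\omega^2)\,\Delta(\mu_S)} .
\end{equation}
The second equality, for distinct $\omega_j^2$, is the classical formula of Harish-Chandra, Itzykson and Zuber \cite{HCIZ}. It serves only to bring (\ref{IZ}) to the determinantal form given in \cite{Sed}. From the integral, $K_S\to1$ as $\Omega\to0$. Setting all $e_\alpha=e$, we see that (\ref{IZ}) tends to $(-1)^{N(M-1)}F_{n,N}(e)$. The color and flavor formulations thus lead to the same sum.

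\section{Toda lattice equations}

The $\tau$ function in color space and the Euler operator in flavor space are
\begin{equation}\label{tau}
\tau_N(t)=\Big\langle\prod_{j=1}^Ne^{tx_j}(\epsilon-x_j)^n\Big\rangle_N^{w_Mdx},\qquad
{\cal D}=e\,\partial_e+\sum_{k=1}^{2M}\mu_k\,\partial_{\mu_k}.
\end{equation}
Thus $\tau_N(0)=Z_{n,N}(\epsilon)$. The time $t$ must be imaginary, since otherwise the integral diverges.

\medskip\noindent
{\bf Theorem.} {\it (a) Let $N\ge1$, $M\le\infty$, $t\in i\mathbb R$ and ${\rm Re}\,n<2(M-N)-1$, which is the convergence condition for $\tau_{N+1}$. Then, with $\epsilon$ as in (\ref{Z}),
\begin{equation}\label{color}
\tau_N\,\partial_t^2\tau_N-(\partial_t\tau_N)^2=\tau_{N+1}\tau_{N-1}.
\end{equation}
(b) Let $1\le N\le M<\infty$ and $n\in\mathbb C$, and let $e,\mu_1,\dots,\mu_{2M}$ be distinct complex numbers. Wherever $F_{n,N}\ne0$,
\begin{equation}\label{graded}
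n+\partial_e{\cal D}\ln F_{n,N}
=n\,\frac{F_{n+1,N}F_{n-1,N}}{F_{n,N}^2}+n\,\frac{F_{n+1,N-1}F_{n-1,N+1}}{F_{n,N}^2}.
\end{equation}}

Equation (\ref{graded}) is the graded TLE of \cite{Sed} in the normalization in which it is derived there (Appendix B), namely with the prefactor in (\ref{ZF}) omitted.

Both parts follow from one lemma. Given $\nu$, write $P(z)=\prod_j(z-x_j)$ and
\[
\tau_m=\langle1\rangle_m^\nu,\qquad
p_m(z)=\langle P(z)\rangle_m^\nu=\tau_mz^m+\cdots,\qquad
h_m(z)=\langle1/P(z)\rangle_m^\nu .
\]

\noindent
{\bf Lemma.} {\it Let $N\ge1$. Suppose either that $\nu$ has finite support not containing $z$, or that $\nu$ is a measure on $\mathbb R$ with $\int(1+|x|)^{2N-1}d|\nu|<\infty$ and $z\notin\mathbb R$. Then
\begin{equation}\label{key}
p_N(z)\,h_N(z)-p_{N-1}(z)\,h_{N+1}(z)=\tau_N^2 .
\end{equation}}

\noindent
{\it Proof.} For a polynomial $Q(z)=cz^m+\cdots$ of degree at most $m$ and distinct $x_1,\dots,x_m$, partial fractions give
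\[
\frac{Q(z)}{P(z)}=c+\sum_{j=1}^m\frac{Q(x_j)}{(z-x_j)\prod_{l\ne j}(x_j-x_l)} .
\]
Multiply by $\Delta(x_1,\dots,x_m)^2$. The term $j=m$ becomes
\[
\frac{Q(x_m)}{z-x_m}\;\Delta(x_1,\dots,x_{m-1})^2\prod_{l<m}(x_m-x_l),
\]
and the identity now extends to coinciding points. Integrate it and divide by $m!$. By symmetry the $m$ terms of the sum contribute equally, so
\begin{equation}\label{step}
Q(z)\,h_m(z)=c\,\tau_m+\int\frac{Q(x)\,p_{m-1}(x)}{z-x}\,d\nu(x).
\end{equation}
Take first $m=N$, $Q=p_N$, $c=\tau_N$, and then $m=N+1$, $Q=p_{N-1}$, $c=0$. In both cases every integrand grows at most like the power $2N-1$ of each variable, so the integrations are legitimate. The integral in (\ref{step}) is the same in the two cases, and subtraction gives (\ref{key}). \hfill$\square$

\subsection{TLE in color space}

Take $d\nu=e^{tx}(\epsilon-x)^nw_M(x)\,dx$, so that $\tau_m=\tau_m(t)$. By the hypothesis of (a), $|\nu|$ has finite moments up to order $2N$. Let $\langle\!\langle\cdot\rangle\!\rangle$ denote the average (\ref{avg}) over two sets $x,\tilde x$ of $N$ variables. Using (\ref{key}) and symmetrizing in the two sets, we get
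\[
p_{N-1}h_{N+1}=\Big\langle\!\!\Big\langle\frac P{\tilde P}-1\Big\rangle\!\!\Big\rangle
=\frac12\Big\langle\!\!\Big\langle\frac{(P-\tilde P)^2}{P\tilde P}\Big\rangle\!\!\Big\rangle .
\]
Here $P-\tilde P=(\tilde s-s)z^{N-1}+\cdots$ with $s=\sum_jx_j$. Multiply by $z^2$ and let $z\to\infty$ along the imaginary axis. There $|z-x_j|\ge|z|$, and the coefficients of $P$ have degree at most one in each $x_j$. Dominated convergence therefore applies on both sides and gives
\[
\tau_{N-1}\tau_{N+1}=\tfrac12\langle\!\langle(s-\tilde s)^2\rangle\!\rangle
=\tau_N\langle s^2\rangle_N^\nu-(\langle s\rangle_N^\nu)^2 .
\]
Since $\partial_t$ inserts a factor $s$ into the average, this is (\ref{color}). The initial data are $\tau_0=1$ and $\tau_1(t)=\int d\nu$. In particular $\tau_1(0)=Z_{n,1}(\epsilon)$, which is the case $N=1$ of Section II.

\subsection{TLE in flavor space}

Let $\nu$ have mass $r_k(e-\mu_k)^n$ at $i\mu_k$, for $k=1,\dots,M$, and take $z=ie$. By (\ref{disc}),
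\[
\tau_m=F_{n,m},\qquad p_m=i^mF_{n+1,m},\qquad h_m=i^{-m}F_{n-1,m}.
\]
Hence (\ref{key}) reads
\begin{equation}\label{bil}
F_{n+1,N}F_{n-1,N}+F_{n+1,N-1}F_{n-1,N+1}=F_{n,N}^2 ,
\end{equation}
and the right side of (\ref{graded}) equals $n$. Every term of (\ref{F}) is homogeneous in $(e,\mu)$ of degree $N(n+N-2M)$. Thus ${\cal D}\ln F_{n,N}$ is a constant, and the left side of (\ref{graded}) also equals $n$. This completes the proof of the Theorem. \hfill$\square$

\medskip
For integer $n\ge1$ both sides of (\ref{bil}) are polynomials in $e$, so the points $e=\mu_k$ need not be excluded.

The Lemma also applies directly to the integrals (\ref{Z}). With $d\nu=(\epsilon-x)^nw_M\,dx$ and $z=\epsilon\notin\mathbb R$ it gives
\begin{equation}\label{Zbil}
Z_{n+1,N}Z_{n-1,N}-Z_{n+1,N-1}Z_{n-1,N+1}=Z_{n,N}^2,\qquad {\rm Re}\,n<2(M-N).
\end{equation}
The sign differs from (\ref{bil}) because of the factor $i^{nN}$ in (\ref{ZF}). If that factor is kept, the last term of the graded TLE printed in \cite{Sed} must change sign as well. At $M=\infty$, Eq.~(\ref{Zbil}) holds for every complex $n$. It is the flavor equation of the untruncated model, and it requires no continuation from integer $n$.

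\section*{Conclusions}

The color and flavor equations of the model are the single identity (\ref{key}), read at $z=\infty$ and at $z=\epsilon$. The identity follows by using the averaged partial fraction expansion (\ref{step}) twice.

Once the homogeneity is noticed, one could also obtain (\ref{bil}) by standard methods. The determinantal method needs the Vandermonde determinant formula, the Andr\'eief integration formula and the Sylvester identity. The method of orthogonal polynomials needs Heine's formula, its analogue for Cauchy transforms and the orthogonality relations, and it divides by the $\tau_m$. The proof above uses none of these. The only property of $\Delta$ that enters is that it is a product of differences.

All our statements concern finite $N$. We have not examined the limit $N\to\infty$ or the applications to spectral correlations discussed in \cite{Sed}.

\section*{Appendix. Evaluation of the Itzykson--Zuber integral over the Stiefel supermanifold}

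In \cite{Sed} this integral is evaluated on the assumption that the Duistermaat--Heckman theorem applies to it. We instead run the color--flavor transformation of that paper backwards, keeping $\Omega$ finite, and use (\ref{res}).

We normalize $d\Phi$ so that, for $A>0$, the integral of $e^{-\Tr A\varphi^\dagger\varphi}$ over one row $\varphi$ is $1/\det A$ for a complex row and $\det A$ for a Grassmann row. The constant in the matrix delta function is fixed by $\delta(Y)=(2\pi)^{-N}\int dH\,e^{-i\Tr HY}$. As usual, the complex variables are integrated first, and the result is expanded in the nilpotent part of the argument of $\delta$.

For any positive definite $\Omega$, the substitution $\Phi\to\Phi\,\Omega^{-1/2}$ produces the factor $(\det\Omega)^{n-2M}$ from the measure and $(\det\Omega)^N$ from the delta function. Hence the left side of (\ref{IZ}) equals
\[
J_n(\Omega)=\int d\Phi\;\delta(\Phi^\dagger g\Phi-\Omega)\,e^{-\Tr\Phi^\dagger g\Lambda\Phi}.
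\]

Let first $n=0$. Then $g\Lambda>0$, and $J_0$ is the density of $\Phi^\dagger g\Phi$ under a finite Gaussian measure. Its Fourier transform is $\prod_{k\le M}[\det(\mu_k+iH)\det(\mu_k-iH)]^{-1}$, which is integrable by (\ref{conv}) because $N\le M$. Fourier inversion gives
\[
J_0(\Omega)=(2\pi C_M)^{-N}\langle f\rangle_N^{w_Mdx},\qquad
f(x)=\int dU\,\exp\Big(i\sum_jx_j\,(U^\dagger\Omega U)_{jj}\Big).
\]
This holds at first for almost every $\Omega>0$. It then holds for every $\Omega>0$, because the right side is continuous and, at $n=0$, the integral (\ref{Idef}) is monotone in the matrix $\Omega$. The function $f$ is symmetric and entire. Since $(U^\dagger\Omega U)_{jj}>0$, it satisfies $|f|\le1$ for ${\rm Im}\,x_j\ge0$. Thus (\ref{res}) applies with $a=0$ and yields
\begin{equation}\label{J0}
J_0(\Omega)=(-1)^{N(M-1)}\sum_S\frac1{D_S}\int dU\,e^{-\Tr\Omega B},\qquad
B=U\,{\rm diag}(\mu_S)\,U^\dagger .
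\end{equation}

For general $n$, denote the Grassmann rows by $\psi_\alpha$. Then
\[
J_n(\Omega)=\int d\psi\;e^{-\sum_\alpha e_\alpha\Tr\psi_\alpha^\dagger\psi_\alpha}\;
J_0\Big(\Omega-\sum_\alpha\psi_\alpha^\dagger\psi_\alpha\Big).
\]
Insert (\ref{J0}). The integral over $\psi_\alpha$ multiplies $e^{-\Tr\Omega B}$ by $\det(e_\alpha-B)=\prod_{k\in S}(e_\alpha-\mu_k)$, which does not depend on $U$. This proves (\ref{IZ}) for every integer $n\ge0$.

\end{document}
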